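\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[1]

\begin{document}
\title{Approximation-free suspension control with bioinspired reference models: tracking without closed-loop assumptions and a sharp stroke--acceleration limit for given wheel motion bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation-free suspension controller of Hu, Wen, Yin, Tan and Pan was analyzed under bounded spring and damper forces, a bound on the wheel acceleration and an inequality between closed-loop signals. This paper removes all three hypotheses for the quarter-car model with a damped tire, an unsaturated actuator and bounded road velocity. Among reference models of their form that store finite energy, this is possible exactly when the damping has a divergent integral at both ends of the travel. For locally Lipschitz forces and suitable envelopes, the displacement, velocity and acceleration errors decay exponentially. A modified reference model then enforces the stroke limit $z_{\max}$ on every such road. It also brings the body acceleration asymptotically within a prescribed level $A$ whenever the wheel moves by at most $Vt+J$ in any time $t$ and $V^2/A+J<z_{\max}$, up to an arbitrarily small design margin. The controller uses neither $V$, $J$ nor the vehicle parameters. If $V^2/A+J>z_{\max}$, no causal suspension meets both specifications for all these wheel motions, even with full knowledge.
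\end{abstract}

\section{Introduction}
An active suspension has to keep the acceleration of the vehicle body low while its deflection stays within a finite stroke. The two goals conflict, and they must be met although the payload changes and the spring and damper forces are poorly known. Neural networks and fuzzy logic systems can estimate the unknown terms, at the price of many adaptive states.

Prescribed performance control \cite{BR08} and funnel control \cite{IRS} confine an error to an envelope selected in advance. In Ref.~\cite{BR14}, a recursive design of this kind without approximators was given, and related designs were applied to suspensions in Refs.~\cite{Huang,Wu}. Asymptotic tracking was obtained from vanishing envelopes in Refs.~\cite{LT,BIR}, and recently from integral action with sufficiently large gains in Ref.~\cite{GVKB}. These general theorems concern a bounded reference signal supplied from outside the loop.

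Another line of work makes the suspension imitate the bioinspired X-shaped isolator of Ref.~\cite{WJ}, by adaptive \cite{Pan}, fuzzy \cite{Li} or saturated \cite{ZJ} control. Here the reference is generated inside the loop, because it is driven by the wheel, and it is defined only on a bounded interval. Hu et al.~\cite{Hu} combined this reference model with a three-step approximation-free controller. Their Theorem~1 assumes $|u|>|u_1+u_2|$, where $u$ is the control force and $u_1,u_2$ are virtual controls. This inequality fails whenever $u$ passes through zero. Their proof also assumes bounded suspension forces and, through their Lemma~1, a bound on the wheel acceleration. The theorem asserts that the body acceleration becomes small, but gives no estimate of it.

The limits of isolation under a stroke constraint are a classical subject \cite{SP}. The result closest to the limit found here comes from motion planning. In Ref.~\cite{FK}, an invariant set bounded by two parabolas was computed for a double integrator that follows a target of \emph{known} maximal speed. Each speed has its own controller there, and a supervisor switches between them.

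The contributions of this paper are the following. Firstly, the controller of Ref.~\cite{Hu} is shown to keep all three errors in their envelopes for arbitrary positive gains, continuous forces and bounded road velocity, provided that the reference model has a damping barrier (Theorem~1). The barrier is necessary among finite-energy models of their form (Proposition~1). For locally Lipschitz forces, the acceleration error is estimated as well, although no acceleration is measured. Secondly, a reference model is designed from the specifications $A$ and $z_{\max}$. It meets them, asymptotically for the acceleration, for all wheel motion bounds $(V,J)$ with $V^2/A+J<z_{\max}$ at once, up to a design margin (Theorem~2). Thirdly, no causal suspension can pass this threshold (Theorem~3). Thus, up to that margin, knowing the vehicle or the excitation bounds does not reduce the required stroke. For roads with velocity at most $V$, the best residual acceleration is $(V^2/z_{\max})(1+O(V))$ as $V\to0$, and the proposed controller attains it (Corollary~2).

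Section~II states the models. Section~III contains the controller, the theorems and their proofs. Section~IV gives an example and discusses the limitations, and Section~V concludes.

\section{Problem formulation}
Let $z_s$, $z_u$ and $z_r$ be the displacements of the body, the wheel and the road. Put $x=(x_1,x_2,x_3,x_4)=(z_s,\dot z_s,z_u,\dot z_u)$, and denote the suspension and tire deflections by $z_1=z_s-z_u$ and $z_t=z_u-z_r$. The quarter-car model of Ref.~\cite{Hu} is
\begin{equation}\label{plant}
m_s\ddot z_s=u-F,\qquad m_u\ddot z_u=F-u-k_tz_t-c_t\dot z_t,
\end{equation}
where $F=F_s(z_s,z_u)+F_d(\dot z_s,\dot z_u)$ is the sum of the spring and damper forces. The following assumptions hold throughout.

\textbf{Assumption 1.} The constants $m_s,m_u,k_t,c_t$ are positive and may be unknown.

\textbf{Assumption 2.} The unknown functions $F_s$ and $F_d$ are continuous.

\textbf{Assumption 3.} The road $z_r$ is $C^1$ and $\dot z_r$ is bounded. Either $z_r$ is bounded, or $F_s$ depends only on $z_1$. The bounds may be unknown.

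With $m=m_s+m_u$ and gravity $g$, the stroke and road-holding requirements are
\begin{equation}\label{safe}
|z_1|<z_{\max},\qquad |k_tz_t+c_t\dot z_t|<mg.
\end{equation}

The bioinspired model produces a reference $y$ for $z_1$ through
\begin{equation}\label{bio}
M\ddot y+f(y)+d(y)\dot y=-M\ddot z_u.
\end{equation}
For the X-shaped structure,
\begin{equation}\label{X}
\begin{split}
f(y)&=k_vy+\frac{k_h}{2}\left(L_1\cos\theta_1+L_2\cos\theta_2-\sigma_1-\sigma_2\right)\Big(\frac v{\sigma_1}+\frac v{\sigma_2}\Big),\\
d(y)&=\mu_1+\mu_2n_x\Big(\frac1{2\sigma_1}+\frac1{2\sigma_2}\Big)^{j},
\end{split}
\end{equation}
where $v=L_1\sin\theta_1+y/2$ and $\sigma_i=\sqrt{L_i^2-v^2}$. All constants are positive, the angles are acute, $L_1<L_2$ and $L_1\sin\theta_1=L_2\sin\theta_2$. The domain is $I_X=\{y:|v|<L_1\}$. Equation (7) of Ref.~\cite{Hu} has $j=1$, whereas its Lagrange equation (A4) gives $j=2$; see the Appendix.

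Both reference models of this paper have the form
\begin{equation}\label{ref}
\dot y=w-x_4,\qquad \dot p=a(y,p,x_4),\qquad w=p-B(y),\qquad y\in I.
\end{equation}
Here $I=(y_-,y_+)$ is a bounded interval containing $0$, and $w$ is the reference body velocity.

\textbf{Model I.} Let $f$ and $d\ge0$ be locally Lipschitz on $I$. Suppose that the stored energy is finite, $\int_I|f|<\infty$, and that $yf(y)\ge0$ near both ends of $I$. Put
\[
a=-f(y)/M,\qquad B(y)=\frac1M\int_0^y d .
\]
Then \eqref{ref} is the classical Li\'enard form of \eqref{bio}. The model has a \emph{damping barrier} if
\begin{equation}\label{barrier}
\int_{y_-}^0d=\int_0^{y_+}d=\infty .
\end{equation}
The Appendix shows that \eqref{X} is a Model~I on $I_X$, and that \eqref{barrier} holds for $j=2$ and fails for $j=1$. A barrier can always be created by adding damping arbitrarily close to the ends.

\textbf{Model II.} Let $A>0$ be the desired acceleration level. Choose $k_b>0$, $\eta\ge0$ and $\kappa>0$ with $\eta+4\kappa<z_{\max}$, and put
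\[
Y=z_{\max}-\kappa,\qquad Y_0=z_{\max}-2\kappa,\qquad I=(-Y,Y),\qquad \bar p=\sqrt{A(Y+\eta+\kappa)}.
\]
Take the rods in \eqref{X} long enough that $I\subset I_X$. Let $\sat_c$ be the projection onto $[-c,c]$, let $(\cdot)_+=\max\{\cdot,0\}$, and define
\begin{equation}\label{gov}
\begin{gathered}
a_b=-\frac{f(y)+d(y)(p-x_4)}M,\qquad \Sigma=y+\frac{p|p|}A,\\
a=\sat_A\Big(\sat_A(a_b)-\frac{2A}\kappa\big(\Sigma-\sat_\eta\Sigma\big)\Big),\qquad
B(y)=k_b\sgn(y)\frac{(|y|-Y_0)_+^2}{Y-|y|}.
\end{gathered}
\end{equation}
The model is initialized with $|p(0)|\le\bar p$. It coincides with \eqref{bio} while $|y|\le Y_0$, $|\Sigma|\le\eta$ and $|a_b|\le A$. Moreover,
\begin{equation}\label{brake}
|a|\le A\ \text{ always},\qquad a=-A\sgn\Sigma\ \text{ if }|\Sigma|\ge\eta+\kappa .
\end{equation}
Hardening a suspension only near its travel limits is an idea of Ref.~\cite{LK}, and overriding a nominal law near the boundary of a safe set is done in Ref.~\cite{FK}. The feature specific to \eqref{gov} is the choice of $\Sigma$, which contains no speed bound.

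In both models $a$ and $B'$ are locally Lipschitz and $B'\ge0$. The following lemma, proved in the Appendix, requires no smallness of the excitation.

\textbf{Lemma 1.} Consider Model~I with \eqref{barrier}, or Model~II. Suppose that a solution of \eqref{ref} on $[0,\tau)$ satisfies $\beta\dot y=w-b(t)$, where $\beta>0$ is constant and $|b|\le\bar b$. Then $(y,p)$ stays in a compact subset of $I\times\mathbb R$ that depends only on the model, $y(0)$, $p(0)$, $\beta$ and $\bar b$. In Model~II, $|p|\le\bar p$.

\section{Approximation-free controller design and analysis}
Two elementary facts about differential equations are needed.

\textbf{Lemma 2} \cite[Ch.~II]{Hartman}. Let $\Phi$ be continuous on a relatively open set $\Omega\subset[0,\infty)\times\mathbb R^n$ containing $(0,X_0)$. Then $\dot X=\Phi(t,X)$, $X(0)=X_0$, has a maximal solution. If a maximal solution is defined on $[0,\tau_{\max})$ with $\tau_{\max}<\infty$, its graph lies in no compact subset of $\Omega$.

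\textbf{Lemma 3.} Let $\phi$ be locally absolutely continuous, with $\dot\phi=-\Gamma(t)(\phi-q(t))$ almost everywhere and $\Gamma\ge0$.

(a) One has $|\phi|\le\max\{|\phi(0)|,\sup|q|\}$.

(b) Let $r>0$ be $C^1$ with $\dot r\ge-\lambda r$, where $\lambda>0$. If $\Gamma\ge2\lambda$, $|q|\le Cr$ and $|\phi(0)|\le r(0)$, then $|\phi|\le C'r$ with $C'=\max\{1,2C\}$.

\textbf{Proof.} The function $|\phi|$ cannot increase while it exceeds $\sup|q|$, which gives (a). In (b), almost everywhere on the set where $|\phi|>C'r$,
\[
\tfrac{d}{dt}|\phi|\le-2\lambda(C'-C)r\le-\lambda C'r\le C'\dot r .
\]
Hence $|\phi|-C'r$ cannot become positive. \hfill$\square$

\subsection{Prescribed performance function}
For $i=1,2,3$, choose positive $l_i,\rho_{i0},\delta_{Li},\delta_{Ui}$ and $0\le\rho_{i\infty}\le\rho_{i0}$, with $\rho_{1\infty}>0$. The second and third envelopes may therefore vanish at infinity. Define
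\[
\rho_i(t)=(\rho_{i0}-\rho_{i\infty})e^{-l_it}+\rho_{i\infty},\qquad
T_i(\xi)=\ln\frac{\delta_{Li}+\xi}{\delta_{Ui}-\xi}.
\]
An error $e_i$ is normalized to $\xi_i=e_i/\rho_i$ and transformed to $\varepsilon_i=T_i(\xi_i)$, which is defined when
\begin{equation}\label{env}
-\delta_{Li}\rho_i(t)<e_i(t)<\delta_{Ui}\rho_i(t).
\end{equation}
With $\delta_i=\max\{\delta_{Li},\delta_{Ui}\}$, one has $T_i'\ge2/\delta_i$ and $|\dot\rho_i|\le l_i\rho_i$.

\subsection{Proposed theorem and proof}
The feedback law is that of Ref.~\cite{Hu}, with its factors $m_s$ absorbed into the gains $k_1,k_2,k_3>0$.

\textbf{Step 1:} The deflection error and the first virtual control are
\begin{equation}\label{c1}
e_1=z_1-y,\qquad u_1=-k_1\varepsilon_1 .
\end{equation}

\textbf{Step 2:} Since $\dot e_1=x_2-w$, the velocity error and the second virtual control are
\begin{equation}\label{c2}
e_2=x_2-w-u_1,\qquad u_2=-k_2\varepsilon_2 .
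\end{equation}

\textbf{Step 3:} The last error and the control force are
\begin{equation}\label{c3}
e_3=x_2-u_2,\qquad u=-k_3\varepsilon_3 .
\end{equation}
Only $z_1$, $x_2$ and $x_4$ are measured. The system is said to start \emph{from rest} if $x(0)=0$ and $y(0)=p(0)=z_r(0)=0$.

\textbf{Theorem 1.} Consider \eqref{plant} under Assumptions 1--3, with the controller \eqref{c1}--\eqref{c3} and either Model~I with \eqref{barrier} or Model~II. Suppose that $y(0)\in I$ and that \eqref{env} holds at $t=0$ for $i=1,2,3$.

(a) Every maximal solution exists on $[0,\infty)$ and satisfies \eqref{env}. The reference $y$ stays in a compact subset of $I$. The signals $\varepsilon_i$, $u$, $p$, $z_t$ and the velocities and accelerations of both masses are bounded.

(b) Suppose also that $F_s,F_d$ are locally Lipschitz and $\delta_{L1}=\delta_{U1}$. Then there are $C,\lambda>0$ such that, for all $t\ge0$,
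\begin{equation}\label{rate}
|z_1-y|+|\dot z_s-w|+|\ddot z_s-\dot w|\le Cr(t),\qquad r(t)=\rho_{2\infty}+r_0e^{-\lambda t},
\end{equation}
where $r_0=\rho_{20}+|e_1(0)|+|\ddot e_1(0)|$.

The bounds in (a) and the constants $C,\lambda$ depend on the road only through $z_r(0)$ and the bounds in Assumption~3. They depend on $\rho_2$ only through $l_2$ and upper bounds for $\rho_{20}$ and $|\varepsilon_3(0)|$.

\textbf{Proof.} Phases A and B follow the maximal-solution scheme of Refs.~\cite{BR14,Hu}. Phase C proves (b).

\textbf{Phase A.} The closed loop in the variables $(x,y,p)$ has a continuous right-hand side on the relatively open set $\Omega$ where $y\in I$ and \eqref{env} holds. Fix a maximal solution on $[0,\tau_{\max})$. All bounds below are independent of $\tau_{\max}$.

\textbf{Phase B.} \emph{1) The first error.} From $\dot e_1=e_2-k_1\varepsilon_1$,
\[
\dot\varepsilon_1=-\frac{k_1T_1'(\xi_1)}{\rho_1}\Big(\varepsilon_1-\frac{e_2-\xi_1\dot\rho_1}{k_1}\Big).
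\]
Lemma 3(a) gives
\begin{equation}\label{first}
k_1|\varepsilon_1|\le Q:=\max\{k_1|\varepsilon_1(0)|,\ \delta_2\rho_{20}+\delta_1l_1\rho_{10}\},\qquad
|\dot e_1|\le\nu:=\delta_2\rho_{20}+Q.
\end{equation}
Thus $T_1'(\xi_1)$ is bounded. Since $\rho_1\ge\rho_{1\infty}>0$, so is $\dot u_1=-k_1\dot\varepsilon_1$.

\emph{2) The center of mass.} Let $\beta=m_u/m$ and $z_c=z_u+(1-\beta)z_1$. Adding the equations in \eqref{plant} eliminates $u$ and $F$ and gives $m\ddot z_c=-k_tz_t-c_t\dot z_t$. Put $\zeta_1=z_c-z_r$ and $\zeta_2=\dot z_c+c_tz_t/m$. Since $z_t=\zeta_1-(1-\beta)z_1$,
\begin{equation}\label{com}
\dot\zeta=\begin{bmatrix}-c_t/m&1\\-k_t/m&0\end{bmatrix}\zeta
+\frac{1-\beta}m\begin{bmatrix}c_t\\k_t\end{bmatrix}z_1-\begin{bmatrix}\dot z_r\\0\end{bmatrix}.
\end{equation}
The matrix is Hurwitz. The input $z_1=y+e_1$ is bounded because $I$ is bounded. Hence $\zeta$, $z_t$ and $\dot z_c$ are bounded.

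\emph{3) The reference model.} Substituting $x_4=\dot z_c-(1-\beta)(\dot y+\dot e_1)$ into $\dot y=w-x_4$ gives
\begin{equation}\label{loop}
\beta\dot y=w-b,\qquad b=\dot z_c-(1-\beta)\dot e_1 .
\end{equation}
By parts 1) and 2), $b$ is bounded. Lemma~1 confines $(y,p)$ to a compact subset of $I\times\mathbb R$. Consequently $w$, $\dot y$, $x_4=w-\dot y$, $x_2=w+\dot e_1$ and $\dot w=a-B'(y)\dot y$ are bounded. Assumptions 2 and 3 now imply that $F$ is bounded along the solution.

\emph{4) The second error.} By \eqref{c2} and \eqref{c3}, $k_2\varepsilon_2=e_3-x_2$. Since $|e_3|<\delta_3\rho_{30}$, the signal $\varepsilon_2$ is bounded.

\emph{5) The third error.} Put $\gamma=k_2T_2'(\xi_2)/\rho_2>0$. Differentiating $e_3=x_2+k_2\varepsilon_2$ gives
\begin{equation}\label{xi3}
\rho_3\dot\xi_3=\gamma(\ddot e_1-\dot u_1-\xi_2\dot\rho_2)+\dot x_2-\xi_3\dot\rho_3 .
\end{equation}
Insert $\ddot e_1=\dot x_2-\dot w$ and $m_s\dot x_2=-k_3\varepsilon_3-F$. Then
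\[
\dot\varepsilon_3=-\frac{k_3T_3'(\xi_3)(1+\gamma)}{m_s\rho_3}(\varepsilon_3-q_3),\qquad
q_3=-\frac F{k_3}-\frac{m_s}{k_3}\,\frac{\gamma(\dot w+\dot u_1+\xi_2\dot\rho_2)+\xi_3\dot\rho_3}{1+\gamma}.
\]
The function $q_3$ is bounded regardless of the size of $\gamma$. By Lemma 3(a), $\varepsilon_3$ and $u$ are bounded. By \eqref{plant}, so are both accelerations.

If $\tau_{\max}$ were finite, each $\rho_i$ would have a positive minimum on $[0,\tau_{\max}]$, and $z_r$ would be bounded there. The estimates above would then place the graph in a compact subset of $\Omega$, contrary to Lemma~2. This proves (a).

\textbf{Phase C.} Take $\lambda\le\min\{l_2,k_1/(\delta_1\rho_{10})\}$; one more upper bound is imposed below. Then $\rho_2\le r$. Since $T_1(0)=0$,
\[
\dot e_1=-\Gamma_1e_1+e_2,\qquad \Gamma_1=\frac{k_1T_1(\xi_1)}{\rho_1\xi_1}\ge\frac{2k_1}{\delta_1\rho_{10}},
\]
where $\Gamma_1$ is extended continuously to $\xi_1=0$ and is bounded by \eqref{first}. Lemma 3(b) gives $e_1=O(r)$. It follows that $\dot e_1=O(r)$ and
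\[
\dot u_1=-k_1T_1'(\xi_1)(\dot e_1-\xi_1\dot\rho_1)/\rho_1=O(r).
\]

Next write $\ddot e_1=u/m_s-H$, where $H=F/m_s+a-B'(y)(w-x_4)$. By Phase B, the arguments of this locally Lipschitz expression stay in a compact set and have bounded derivatives. Hence $H$ is Lipschitz in $t$. From $\dot u=-k_3T_3'(\xi_3)\dot\xi_3$ and \eqref{xi3}, almost everywhere,
\[
\frac{d}{dt}\ddot e_1=-\Gamma(\ddot e_1-q),\qquad
\Gamma=\frac{k_3T_3'(\xi_3)\gamma}{m_s\rho_3},\qquad
q=\dot u_1+\xi_2\dot\rho_2-\frac{\dot x_2-\xi_3\dot\rho_3}\gamma-\frac{\dot H}\Gamma .
\]
Here $\gamma\ge2k_2/(\delta_2\rho_2)$ and $\Gamma\ge4k_2k_3/(m_s\delta_2\delta_3\rho_{30}\rho_2)$. Therefore $q=O(r)$, and $\Gamma\ge2\lambda$ once $\lambda$ is small enough. Lemma 3(b) gives $\ddot e_1=O(r)$, which completes \eqref{rate}. Each estimate used only the data on the road and on $\rho_2$ listed in the theorem. \hfill$\square$

\textbf{Remark 1.} The identity in part 4) replaces the condition $|u|>|u_1+u_2|$. Parts 2) and 3) replace the assumed bounds on $\ddot z_u$, $F_s$ and $F_d$. For $\rho_{2\infty}=0$, all three errors in \eqref{rate} decay exponentially with a bounded force and no lower bound on the gains.

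\subsection{Suspension ride comfort and safety analysis}
Theorem 1 transfers the acceleration of the reference model to the body. It remains to bound that acceleration.

\textbf{Definition 1.} Let $V>0$ and $J\ge0$. The wheel motion has \emph{type} $(V,J)$ on an interval if
\[
|z_u(t)-z_u(t')|\le V|t-t'|+J
\]
for all $t,t'$ in that interval.

If $|\dot z_r|\le V$ and $|z_t|\le\Delta$, the type is $(V,2\Delta)$. In particular, suppose that $|z_t(0)|\le mg/k_t$ and that the road-holding inequality in \eqref{safe} is satisfied. Then Lemma 3(a) gives $|z_t|\le mg/k_t$, so one may take $J=2mg/k_t$.

\textbf{Theorem 2.} Under the hypotheses of Theorem 1(b), use Model~II and let $\delta_1\rho_{10}\le\kappa$.

(a) On every road satisfying Assumption 3, $|z_1(t)|<z_{\max}$ for all $t\ge0$.

(b) Suppose that the wheel motion has type $(V,J)$ on some interval $[t_0,\infty)$, where
\begin{equation}\label{thr}
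\frac{V^2}A+J<z_{\max}-\eta-4\kappa .
\end{equation}
Then there is a finite $t_1$ such that
\begin{equation}\label{acc}
|\ddot z_s(t)|\le A+Cr(t),\qquad |\dot z_s(t)|\le\bar p+Cr(t),\qquad t\ge t_1 .
\end{equation}
If $t_0=0$ and $y(0)=p(0)=0$, one may take $t_1=0$. If $\rho_{2\infty}=0$, then $\limsup_{t\to\infty}|\ddot z_s|\le A$.

\textbf{Proof.} Part (a) follows from $|z_1|\le|y|+|e_1|<Y+\kappa$.

For (b), fix $U\ge V$. The basic inequality is
\begin{equation}\label{key}
\tfrac12(p+U)^2\le p|p|+U^2\qquad\text{for }p\ge-U .
\end{equation}
Indeed, the right side minus the left side equals $(p-U)^2/2$ for $p\ge0$, and $(U+p)(U-3p)/2$ for $-U\le p\le0$. Define
\[
s=y+\frac{(p+U)_+^2}{2A},\qquad \bar s=\eta+2\kappa+\frac{U^2}A .
\]
The function $s$ is $C^1$ in time, with $\dot s=p-B(y)-\dot z_u+(p+U)_+a/A$. We claim that
\begin{equation}\label{drift}
s>\bar s\quad\Longrightarrow\quad\dot s\le-U-\dot z_u .
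\end{equation}
Let $s>\bar s$. If $p<-U$, then $y=s>0$, so $B(y)\ge0$ and the claim follows. If $p\ge-U$, then \eqref{key} gives $\Sigma\ge s-U^2/A>\eta+2\kappa$. Hence $a=-A$ by \eqref{brake}. Furthermore,
\[
y\ge\Sigma-\bar p^2/A>\kappa-Y=-Y_0,
\]
so again $B(y)\ge0$. Thus $\dot s\le p-\dot z_u-(p+U)$, which proves \eqref{drift}.

Suppose that $s(t)>\bar s$ at some $t>t_0$. Let $t'\ge t_0$ be minimal such that $s>\bar s$ on $(t',t]$. Then $s(t')=\bar s$ or $t'=t_0$. Integrating \eqref{drift} and using Definition~1 gives $s(t)\le s(t')-(U-V)(t-t')+J$. The same argument applies to $(-y,-p,-z_u)$, because $B$ is odd and \eqref{brake} is symmetric. Let $s_0$ be the larger of the two resulting values of $s(t_0)$. Since $y\le s$,
\begin{equation}\label{ybound}
|y(t)|\le J+\max\{\bar s,\ s_0-(U-V)(t-t_0)\}.
\end{equation}
This estimate uses the type only on $[t_0,t]$.

By \eqref{thr}, one can choose $U>V$ with $J+\bar s<Y_0$. Then $|y|<Y_0$ after a finite time. From that time on, $w=p$ and $\dot w=a$, so \eqref{acc} follows from \eqref{brake}, Lemma~1 and \eqref{rate}. If $t_0=0$ and $y(0)=p(0)=0$, then $s_0=U^2/(2A)<\bar s$, and $|y|<Y_0$ from the start. \hfill$\square$

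\textbf{Remark 2.} For a fixed $U$, the level curves of $s$ are braking parabolas of the kind used in Ref.~\cite{FK}. By \eqref{key}, the single curve $\Sigma=0$ starts the braking in time for every $U$, with equality at $p=U$. Its coefficient $1/A$ is twice that of the usual time-optimal switching curve.

The hypothesis on the wheel can be replaced by one on the road. Let $G$ solve $m_u\ddot G+c_t\dot G+k_tG=0$ with $G(0)=0$ and $\dot G(0)=1/m_u$. Write $\|\cdot\|_1$ for the norm of $L^1(0,\infty)$, and put
\[
\Delta_\nu=(m_uV+m_s\nu)\|\dot G\|_1+m_sA\|G\|_1 .
\]

\textbf{Corollary 1.} In the setting of Theorem 2, let the system start from rest, so that $\nu=2\delta_2\rho_{20}+\delta_1l_1\rho_{10}$ in \eqref{first}. If $|\dot z_r|\le V$ and $V^2/A+2\Delta_\nu<z_{\max}-\eta-4\kappa$, then \eqref{acc} holds for all $t\ge0$. Road holding is guaranteed as well if
\[
k_t\Delta_\nu+c_t\Big[(m_uV+m_s\nu)\big(m_u^{-1}+\|\ddot G\|_1\big)+m_sA\|\dot G\|_1\Big]<mg .
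\]
Neither condition involves $F_s$ or $F_d$.

\textbf{Proof.} By \eqref{plant}, $m_u\ddot z_u+c_t\dot z_t+k_tz_t=-m_s\ddot z_s$. The initial values vanish and $\ddot z_s=\dot w+\ddot e_1$, so
\begin{equation}\label{conv}
z_t=-m_u\dot G*\dot z_r-m_sG*\ddot z_s=-\dot G*(m_u\dot z_r+m_s\dot e_1)-m_sG*\dot w .
\end{equation}
Suppose that $|y|$ first reaches $Y_0$ at a time $t^*$. On $[0,t^*]$ one has $|\dot w|\le A$, hence $|z_t|\le\Delta_\nu$, and the type is $(V,2\Delta_\nu)$. Then \eqref{ybound} with $U=V$ gives $|y(t^*)|<Y_0$, a contradiction. Thus $|y|<Y_0$ and $|z_t|\le\Delta_\nu$ for all time, and \eqref{acc} follows. Differentiating the last expression in \eqref{conv} bounds $|\dot z_t|$ by the square bracket in the statement. \hfill$\square$

\textbf{Remark 3.} Suppose also that $F=0$ at $x=0$ and that $\delta_{Li}=\delta_{Ui}$ for all $i$. Then $\varepsilon_3(0)=0$ and $r_0=\rho_{20}$. Corollary~1 gives $|\ddot z_s|\le A+2C\rho_{20}$ for all $t\ge0$, with $C$ independent of $\rho_{20}\le1$. The transient excess over $A$ can therefore be made arbitrarily small.

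\subsection{Theoretical analysis of the sharpness of the conditions}
Call a wheel motion \emph{admissible} if it is smooth, satisfies $z_u(0)=\dot z_u(0)=0$, and is bounded together with its first two derivatives. A \emph{causal suspension} is any map from admissible wheel motions to body motions with locally absolutely continuous velocity, such that $z_s$ on $[0,t]$ depends only on $z_u$ on $[0,t]$. The map may be designed with full knowledge of the vehicle and of $(V,J)$. Upper limits of accelerations are understood up to null sets.

\textbf{Theorem 3.} Let $A,V,Z>0$ and $J\ge0$ satisfy $V^2/A+J>Z$. For every causal suspension there is an admissible wheel motion of type $(V,J)$ on $[0,\infty)$ for which
\[
\limsup_{t\to\infty}|z_1|>Z\qquad\text{or}\qquad\limsup_{t\to\infty}|\ddot z_s|>A .
\]

\textbf{Proof.} Choose $Z'>Z$ and $A'>A$ with $V^2/A'+J>Z'$, and put $t_b=2V/A'$. Take $D$ large and $\tau\in(0,t_b)$ small so that, with $\omega=2Z'/D$,
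\begin{equation}\label{slack}
\omega(\tau+t_b)+A'\tau^2/2+2V\tau<2\,(V^2/A'+J-Z').
\end{equation}
Let $\psi\ge0$ be smooth, supported in $(0,\tau)$ and of integral one, and let $\Psi(t)=\int_0^t\psi$. The wheel motion is built in successive rounds. Each round will violate one of the bounds
\begin{equation}\label{two}
|z_1|\le Z',\qquad |\ddot z_s|\le A'\ \text{almost everywhere}.
\end{equation}

A round begins with the wheel at rest at height zero. Raise $\dot z_u$ smoothly to $V$ in unit time and hold it there for a time $D$. If $|z_1|>Z'$ somewhere during the hold, the violation is obtained. Otherwise the mean value theorem gives an instant $t_*$ of the hold with $|\dot z_s(t_*)-V|\le\omega$. Discard the motion after $t_*$ and consider two continuations:
\begin{align*}
\text{(i)}\quad&\dot z_u(t_*+t)=V+J\psi(t),&&0\le t\le\tau,\\
\text{(ii)}\quad&\dot z_u(t_*+t)=V-2V\Psi(t)-J\psi(t),&&0\le t\le t_b .
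\end{align*}
By causality, neither changes $z_1(t_*)$ or $\dot z_s(t_*)$. Suppose that \eqref{two} holds during both. Continuation (i) gives
\[
-Z'\le z_1(t_*+\tau)\le z_1(t_*)+\omega\tau+A'\tau^2/2-J .
\]
In (ii), the increment of $z_s$ is at least $(V-\omega)t_b-A't_b^2/2=-\omega t_b$. The increment of $z_u$ is at most $-Vt_b+2V\tau-J$. Hence
\[
Z'\ge z_1(t_*+t_b)\ge z_1(t_*)+2V^2/A'+J-\omega t_b-2V\tau .
\]
Eliminating $z_1(t_*)$ contradicts \eqref{slack}. Keep a continuation that violates \eqref{two}.

In every case, finish the round by returning the wheel smoothly to rest at height zero with $|\dot z_u|\le V$, and then pause for a time $J/V$. The height and speed before the return are bounded uniformly over the rounds. The returns can thus be chosen so that the whole motion is admissible.

In each round $\int(|\dot z_u|-V)_+\le J$. An interval of length $\ell$ that meets the moving parts of $k\ge1$ rounds contains $k-1$ pauses. Over this interval the wheel travels at most
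\[
V\big(\ell-(k-1)J/V\big)+kJ=V\ell+J,
\]
so the type is $(V,J)$. Finally, one of the bounds in \eqref{two} is violated in infinitely many rounds. \hfill$\square$

\textbf{Remark 4.} The controller of Theorem 2 is itself a causal suspension. For a prescribed admissible $z_u$, the solution is unique, and the proofs of Theorems 1 and 2 apply with $\beta=1$ and $b=\dot z_u$ in place of \eqref{com} and \eqref{loop}. Since $\eta$ and $\kappa$ may be arbitrarily small, $V^2/A+J$ is exactly the infimum of the achievable strokes. Whenever $\ddot z_s$ is bounded and continuous, the wheel motion of Theorem 3 comes from a road satisfying Assumption 3, namely a solution of
\[
c_t\dot z_r+k_tz_r=m_u\ddot z_u+c_t\dot z_u+k_tz_u+m_s\ddot z_s .
\]

\textbf{Corollary 2.} Fix $z_{\max}$ and a vehicle with locally Lipschitz $F_s,F_d$, starting from rest. Consider all controllers for which the map $z_r\mapsto z_s$ is well defined and causal. Let $A^*(V)$ be the infimum of those $A>0$ for which one of them achieves $|z_1|<z_{\max}$ and $\limsup|\ddot z_s|\le A$ on all roads satisfying Assumption 3 with $|\dot z_r|\le V$. Then
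\[
A^*(V)=\frac{V^2}{z_{\max}}\big(1+O(V)\big)\qquad(V\to0),
\]
and the controller of Theorem 2 attains this asymptotic value.

\textbf{Proof.} Write $\Delta_0=C_1V+C_2A$. In Corollary 1, take symmetric envelopes, $\rho_{2\infty}=0$ and small $\eta,\kappa,\rho_{10},\rho_{20}$. It follows that the proposed controller achieves $A$ whenever $V^2/A+2\Delta_0<z_{\max}$. For small $V$ this holds with $A_1=V^2/(z_{\max}-3C_1V)$.

Conversely, suppose that some controller achieves $A\le A_1$. The first equality in \eqref{conv} holds for any input and gives $\limsup|z_t|\le\Delta_0$. Hence $\limsup|z_s-z_r|\le z_{\max}+\Delta_0$. Theorem 3, applied with $J=0$ to the map $z_r\mapsto z_s$, gives $V^2/A\le z_{\max}+\Delta_0=z_{\max}+O(V)$. \hfill$\square$

The damping barrier in Theorem 1 cannot be dropped either.

\textbf{Proposition 1.} Consider a Model~I for which \eqref{barrier} fails, and let $\bar e,\nu>0$. There is a smooth road, with $z_r$ and $\dot z_r$ bounded, on which no solution of \eqref{plant} and \eqref{ref} from rest satisfies $y\in I$, $|e_1|\le\bar e$ and $|\dot e_1|\le\nu$ for all $t\ge0$, whatever the input. Hence, for Model~I, condition \eqref{barrier} is necessary and sufficient for Theorem 1(a) to hold on all roads satisfying Assumption 3.

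\textbf{Proof.} By symmetry, assume that $B_+=\lim_{y\to y_+}B(y)$ is finite. Put $E=M^{-1}\int_I|f|$. For a smooth function $c$ with compact support in $(0,\infty)$, define the road by
\[
c_t\dot z_r+k_tz_r=m\ddot c+c_t\dot c+k_tc,\qquad z_r(0)=0 .
\]
This road and its velocity are bounded. For $z_1=0$, the solution of \eqref{com} with $\zeta(0)=0$ would give $z_c=c$. Suppose that a solution as in the statement exists. By linearity of \eqref{com}, the function $b$ in \eqref{loop} satisfies $|b-\dot c|\le C_0$, where $C_0$ depends only on the vehicle, $I$, $\bar e$ and $\nu$.

Put $\Lambda=\beta+2+C_0+B_++E$. Choose $c$ with $|\dot c|\le\Lambda$ on $[0,\tau]$ and $\dot c=-\Lambda$ on $[\tau,\tau+|I|]$. On $[0,\tau]$ and near $(y,p)=(0,0)$, the derivatives $\dot y$ and $\dot p$ are bounded independently of $\tau$. Thus $\tau$ can be fixed so small that $|p(\tau)|\le1$.

Let $t\in[\tau,\tau+|I|]$, and suppose that $\dot y\ge1$ on $[\tau,t)$. Changing the variable of integration to $y$ gives $p(t)\ge-1-E$. Therefore
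\[
\beta\dot y(t)\ge-1-E-B_++\Lambda-C_0=\beta+1 .
\]
This applies at $t=\tau$, and by continuity $\dot y>1$ on the whole interval. Then $y$ increases by more than $|I|$, which is impossible. The last assertion follows because \eqref{env} and \eqref{first} bound $e_1$ and $\dot e_1$ independently of the road and without using \eqref{barrier}. \hfill$\square$

\section{Example and discussion}
The following values are computed from the theorems; no simulation is reported. Take $m=263.61$~kg, $k_t=1.818\times10^5$~N/m and $z_{\max}=0.1$~m, so that $2mg/k_t<0.0285$~m. Choose $A=1$~m/s$^2$, $\eta=0.01$~m and $\kappa=0.001$~m. For $J=0.0285$~m, Theorem 2 covers every $V\le0.239$~m/s, while Theorem 3 excludes all causal suspensions for $V\ge0.268$~m/s. For $J=0$, the same controller covers $V\le0.293$~m/s, and $V\ge0.317$~m/s is excluded. Both gaps close as $\eta,\kappa\to0$, at the cost of shrinking the region in which the bioinspired law acts unchanged.

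Several limitations should be noted.
\begin{itemize}
\item The actuator is unsaturated and the measurements are exact. With measurement noise, $\rho_{2\infty}$ and $\rho_{3\infty}$ have to be positive.
\item The constants $C$ and $\lambda$ depend on the unknown vehicle, although $A$ and $z_{\max}$ do not.
\item The threshold is exact for wheel motion classes, except that the case of equality is not decided. For a bound on the road velocity alone, the least stroke is only located between $V^2/A-\Delta_0$ and $V^2/A+2\Delta_0$. This interval is wide when the tire is lightly damped.
\item The lower bounds use excitations whose amplitude is finite but not prescribed.
\item Road holding is proved only under the condition in Corollary 1.
\end{itemize}

\section{Conclusion}
This paper analyzed approximation-free control of a quarter car with a damped tire and bounded road velocity. Firstly, the three-step controller needs no closed-loop hypothesis when the reference model has a damping barrier, and this barrier is necessary for Model~I. For locally Lipschitz forces and a symmetric first envelope, the acceleration error is ultimately of the order of the velocity envelope. Secondly, Model~II always enforces the stroke limit, and it gives a prescribed residual acceleration for all wheel motion types below the threshold $V^2/A+J=z_{\max}$, up to a design margin. Above the threshold, no causal suspension can guarantee both. Actuator saturation and the exact limit for a given road velocity remain open.

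\appendices
\section{Analysis of the bioinspired model and proof of Lemma 1}
\emph{The X-shaped model.} The joint rotations $\varphi_i$ satisfy $L_i\sin(\theta_i+\varphi_i)=v$. Hence $\varphi=\varphi_1+\varphi_2$ has derivative $\varphi'(y)=1/(2\sigma_1)+1/(2\sigma_2)$. The friction force $\mu_2n_x\dot\varphi\,\varphi'(y)$ in equation (A4) of Ref.~\cite{Hu} thus equals $\mu_2n_x\varphi'(y)^2\dot y$, which corresponds to $j=2$.

Near either end of $I_X$, $\sigma_1$ is comparable to the square root of the distance to that end, while $\sigma_2\ge\sqrt{L_2^2-L_1^2}>0$. Therefore $f=O(1/\sigma_1)$ is integrable. The first bracket in \eqref{X} tends to $L_1\cos\theta_1+L_2\cos\theta_2-\sqrt{L_2^2-L_1^2}$. This is positive, because $L_2^2\cos^2\theta_2=L_2^2-L_1^2\sin^2\theta_1$. Hence $f$ has the sign of $y$ near both ends. Finally, $d$ is comparable to $\sigma_1^{-j}$, which is integrable for $j=1$ and is not for $j=2$.

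\emph{Proof of Lemma 1.} We first bound $p$. In Model~II, $|p|\ge\bar p$ implies $\Sigma\sgn p\ge\eta+\kappa$. Then $\dot p=-A\sgn p$ by \eqref{brake}, so $|p|\le\bar p$ throughout.

In Model~I, choose $[y_a,y_b]\subset I$ such that $f\le0$ to its left and $f\ge0$ to its right. Put
\[
P=\max\Big\{|p(0)|,\ \bar b+\max_{[y_a,y_b]}|B|\Big\},\qquad f_-=(-f)_+ .
\]
Where $f_-(y)>0$ one has $y\le y_b$, and hence $\beta\dot y=p-B(y)-b\ge p-P$. Thus, while $p\ge P$,
\[
\frac{d}{dt}\frac{(p-P)^2}2\le\frac{(p-P)f_-(y)}M\le\frac\beta Mf_-(y)\dot y .
\]
Integrating from the last time at which $p=P$ gives $(p-P)_+^2\le(2\beta/M)\int_I|f|$. The symmetric argument bounds $p$ from below.

In both models,
\[
\frac{d}{dt}B(y)=-\frac{B'(y)}\beta\big(B(y)-(p-b)\big).
\]
Lemma 3(a) shows that $B(y)$ is bounded. Since $|B|\to\infty$ at both ends of $I$, the reference $y$ stays in a compact subset of $I$. \hfill$\square$

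\end{document}
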